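# A Nonlinear Conditional Central Limit Theorem and the Fast Approximation of Every Isotropic Sliced Distance

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deterministic approximations of sliced Wasserstein distances rely on the fact that a random linear projection of a high-dimensional measure is nearly Gaussian. We prove a nonlinear form of this fact that assumes nothing about the slicing map. Let $\mu$ be a probability measure on $\mathbb R^d$ and let $\mu^\circ$ be its average over all rotations. Let $N$ be the effective rank of the directions of $\mu$, which equals $d$ in the isotropic case. Over any class of test functions, a random rotation of $\mu$ is as close to $\mu^\circ$ as it is to a sample of $N$ of its own points, up to a universal constant. After any measurable map into any metric space, it is also as close to $\mu^\circ$ in Wasserstein distance as $N$ independent points from $\mu^\circ$ are. Hence every rotation-invariant generalized sliced Wasserstein distance is determined by the norms of the data, up to its statistical error at sample size $N$. This solves the open case of the circular defining function and covers ReLU networks whose depth is proportional to their width.

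## 1 Introduction

The sliced Wasserstein distance [5] compares two measures through their one-dimensional projections. The generalized sliced Wasserstein (GSW) distance [14] uses nonlinear maps instead, in the hope of detecting more structure. Both are expectations over a random slice and are usually computed by Monte Carlo.

Nadjahi et al. [19] replaced this average by a formula, using the conditional central limit theorem of Reeves [20]. Le et al. [16] extended the formula to polynomial slices and to linear networks. Their argument needs a slice that is linear in a Gaussian parameter. They left the circular slice open, and their bound for networks grows exponentially with the depth. The general question is what a random *nonlinear* slice sees of a high-dimensional measure.

For linear maps, this question goes back to Sudakov [21] and Diaconis and Freedman [9]. Dümbgen and Del Conte-Zerial [11] characterized convergence. Quantitative bounds in particular metrics appear in [3, 18, 20], and Hu [13] found the optimal $W_1$ rate for log-concave measures. Functionals of infinitely wide networks under the uniform measure on a fixed sphere are studied in [10]. For one fixed nonlinear test function, a Chernoff bound follows from the Brascamp–Lieb inequality on the orthogonal group [1]. We know of no earlier result that is uniform over arbitrary classes of test functions, or sharp for arbitrary slicing maps.

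**Contribution.** We prove two comparison theorems, with constants independent of the dimension and of the slicing map.

1. Theorem 1 is a symmetrization principle for random rotations. It bounds the error of the conditional central limit theorem, over *any* function class, by a Rademacher complexity at sample size $N$. In particular, every rotation-invariant integral probability metric $\mathsf D$ satisfies
$$\mathsf D(\mu,\mu^\circ)\le C\,\mathbb E\,\mathsf D(\mu_N,\mu)$$
once $N$ exceeds a constant, where $\mu_N$ is an empirical measure. If such a metric can be estimated from far fewer than $d$ samples, it therefore sees only the norms of isotropic data.
2. Theorem 2 shows that, for Wasserstein distances, the benchmark can be an independent sample from $\mu^\circ$. This fails for general function classes. It gives a fast approximation of every isotropic GSW distance.

Both theorems allow a subspace, such as the span of the mean and a few principal components, to be kept exactly.

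**Organization.** Section 2 gives definitions and cited results. Sections 3 and 4 prove the two theorems. Sections 5 and 6 treat circular and neural defining functions, and Section 7 concludes. Three lemmas are proved in Appendix A.

**Notation.** We write $|x|$ for the Euclidean norm, $\|A\|$ for the operator norm, and $\|Y\|_q$ for the $L^q$ norm of a random variable. For a measure $\rho$, we set $\rho f=\int f\,d\rho$ and $\|\rho\|_{\mathcal F}=\sup_{f\in\mathcal F}|\rho f|$, and $h_\sharp\rho$ denotes the push-forward. The empirical measure of $N$ independent draws from $\rho$ is $\rho_N$. The $\varepsilon_i$ are independent uniform signs. Universal constants $C,c>0$ may change from line to line.

## 2 Backgrounds

### 2.1 Wasserstein Distance

On a Polish metric space, $W_p$ denotes the Wasserstein distance of order $p\ge1$. The function $W_p^p$ is jointly convex. The sampling error of a measure $Q$ is
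$$e_{N,p}(Q)=\big(\mathbb E\,W_p^p(Q_N,Q)\big)^{1/p}.$$
On the real line, [12, Theorem 1] gives, for every $y_0$,
$$e_{N,2}(Q)\le CN^{-1/4}\Big(\int|y-y_0|^6\,dQ(y)\Big)^{1/6}.\tag{1}$$
For the standard Gaussian law and $N\ge3$, one has $e_{N,2}^2\le C\log\log N/N$ [4].

### 2.2 Generalized Sliced-Wasserstein Distance

A defining function is a jointly measurable map $g^\theta(x)=g(x,\theta)$, with values in a Polish metric space and a random parameter $\theta$. It defines
$$GSW_p(\mu,\nu)=\big(\mathbb E_\theta W_p^p(g^\theta_\sharp\mu,g^\theta_\sharp\nu)\big)^{1/p}.$$

**Definition 1 (Isotropic defining function).** We call $g$ *isotropic* if for every orthogonal matrix $O$ there is a law-preserving map $\theta\mapsto\theta_O$ with $g(Ox,\theta)=g(x,\theta_O)$.

Linear and circular slices are isotropic. So is every network whose first layer is a Gaussian or Haar-distributed matrix independent of the other layers. The polynomial slices of [16] are linear, hence isotropic, in the space of monomial features.

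### 2.3 Radialization and Effective Sample Size

Fix a subspace $V\subset\mathbb R^d$. Let $\mathbb O_V$ be the group of orthogonal maps fixing $V$ pointwise, and let $U$ be Haar-distributed on it. For $X\sim\mu$ independent of $U$, let $\mu^V$ be the law of $UX$. It depends only on the joint law of the $V$-component of $X$ and $|X|$. The main case is $V=\{0\}$, for which we write $\mu^\circ$.

Let $\psi(x)$ be the unit vector along the $V^\perp$-component of $x$, with $\psi(x)=0$ for $x\in V$. Set
$$\lambda=\big\|\mathbb E\,\psi(X)\psi(X)^\top\big\|,\qquad N=N(\mu)=\lfloor1/\lambda\rfloor .$$
We assume $\lambda>0$, since otherwise $\mu=\mu^V$. Note that $N\ge1/(2\lambda)$.

For example, let $V=\{0\}$ and let $X$ have independent centered coordinates with unit variance and bounded fourth moments. For every unit vector $e$,
$$\mathbb E\langle\psi(X),e\rangle^2\le 2/d+\mathbb P(|X|^2<d/2)\le C/d,$$
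with $C$ depending on the moment bound. So $N$ is of order $d$.

### 2.4 Three Known Results

**(K1) Paving** (Marcus, Spielman and Srivastava [17]). For each $\eta>0$ there is an integer $r(\eta)$ with the following property. The indices of any symmetric matrix $A$ with zero diagonal can be split into $r(\eta)$ sets $S$, each satisfying $\|A_{S,S}\|\le\eta\|A\|$.

**(K2) Brascamp–Lieb inequality** [1]. Let $\psi_i\in\mathbb R^D$ be unit vectors and $c_i>0$, with $\sum_i c_i\psi_i\psi_i^\top\preceq I$. For $U$ Haar-distributed on the orthogonal group and measurable $F_i\ge0$,
$$\mathbb E\prod_iF_i(U\psi_i)^{c_i/2}\le\prod_i\big(\mathbb EF_i(U\psi_i)\big)^{c_i/2}.$$
The statement in [1] is for $SO(D)$ and applies to each component of the group. The case $D=1$ is Hölder's inequality. The inequality also holds with $U$ replaced by a standard Gaussian matrix with any number of rows [7, Theorem 1].

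**(K3) Canonical processes** (Latała and Tkocz [15]). Let $\zeta\in\mathbb R^N$ have i.i.d. symmetric coordinates such that, for $q'\ge q\ge2$,
$$\|\zeta_1\|_{q'}\le\alpha\tfrac{q'}{q}\|\zeta_1\|_q,\qquad \|\zeta_1\|_{\beta q}\ge2\|\zeta_1\|_q .$$
Then every finite $T\subset\mathbb R^N$ has successively refining partitions $\mathcal A_j$, with $\mathcal A_0=\{T\}$ and $|\mathcal A_j|\le2^{2^j}$, such that
$$\sum_{j\ge0}\operatorname{diam}_{2^{j+1}}A_j(t)\le C(\alpha,\beta)\,\mathbb E\sup_{s,s'\in T}\langle s-s',\zeta\rangle\quad\text{for all }t\in T .$$
Here $A_j(t)$ is the cell of $t$, and $\operatorname{diam}_q$ refers to the distance $\|\langle s-s',\zeta\rangle\|_q$. The statement in [15] uses the order $2^j$. Doubling the order changes only the constant.

## 3 Arbitrary Test Functions

The first result is an exact identity between measures.

**Theorem 1.** There is a universal constant $C_0$ with the following property. Let $\mu$ be any probability measure on $\mathbb R^d$, let $V$ be any subspace, and let $N=N(\mu)$. Let $X_1,\dots,X_N$ be independent draws from $\mu$, independent of the signs. Then there is a random $O\in\mathbb O_V$, depending on the points, the signs and further randomness, such that
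$$\mu-\mu^V=C_0\,\mathbb E\Big[\frac1N\sum_{i=1}^N\varepsilon_i\delta_{OX_i}\Big].\tag{2}$$

**Corollary 1.** Let $\mathcal F$ be a countable class of $\mu^V$-integrable functions, and let $U$ be independent of everything else.

(i) For every nondecreasing convex $\Phi:[0,\infty)\to[0,\infty)$,
$$\mathbb E\,\Phi\big(\|U_\sharp\mu-\mu^V\|_{\mathcal F}\big)\le\mathbb E\,\Phi\Big(C_0\sup_{f\in\mathcal F}\Big|\frac1N\sum_{i=1}^N\varepsilon_if(UX_i)\Big|\Big).$$

(ii) If $N\ge4C_0^2$, then
$$\mathbb E\|U_\sharp\mu-\mu^V\|_{\mathcal F}\le4C_0\,\mathbb E\|U_\sharp\mu_N-U_\sharp\mu\|_{\mathcal F}.$$
If the seminorm $\|\cdot\|_{\mathcal F}$ is rotation invariant, this reads
$$\|\mu-\mu^V\|_{\mathcal F}\le4C_0\,\mathbb E\|\mu_N-\mu\|_{\mathcal F}.$$

*Proof.* Push (2) forward by $U$, which preserves $\mu^V$, and apply Jensen's inequality. The matrix $UO$ is Haar-distributed and independent of the points and the signs. This proves (i).

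For (ii), monotone convergence lets us take $\mathcal F$ finite. Apply (i) with $\Phi(y)=y$ to the functions $f-\mu^Vf$, and write
$$f(UX_i)-\mu^Vf=\big(f(UX_i)-U_\sharp\mu f\big)+\big(U_\sharp\mu f-\mu^Vf\big).$$
Given $U$, the first terms are independent and centered. By the usual desymmetrization inequality [22, Lemma 2.3.6], they contribute at most $2C_0\mathbb E\|U_\sharp\mu_N-U_\sharp\mu\|_{\mathcal F}$. The second terms contribute at most $C_0N^{-1/2}\mathbb E\|U_\sharp\mu-\mu^V\|_{\mathcal F}$, which is absorbed by the left side. ∎

The invariant case includes the max-sliced and projection robust $W_1$ distances, radial kernel discrepancies, and distances defined by networks with bounded spectral norms. The next consequence concerns slices optimized over a family, as in max-GSW [14]. It needs no continuity in the input or in the parameters.

**Corollary 2.** Let $\mathcal H$ be a countable family of measurable maps $\mathbb R^d\to[0,1]$. Suppose that the sets $\{h\le t\}$, for $h\in\mathcal H$ and $t\in\mathbb R$, form a class of VC dimension at most $v$, where $v\ge1$. For $s>0$ and $p\ge1$, with probability at least $1-e^{-s}$,
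$$\sup_{h\in\mathcal H}W_p^p\big((h\circ U)_\sharp\mu,\;h_\sharp\mu^V\big)\le C\sqrt{(v+s)\lambda}.$$

*Proof.* On $[0,1]$, $W_p^p$ is at most the Kolmogorov distance. Let $\mathcal F$ consist of the indicators of the sets $\{h\le t\}$ with $t$ rational. For any fixed points, the Rademacher supremum over $\mathcal F$ has mean at most $C\sqrt{v/N}$ [22, Theorem 2.6.4 and Corollary 2.2.8]. By bounded differences, it is subgaussian around its mean with variance proxy $1/N$. Apply Corollary 1(i) with exponential $\Phi$, followed by Markov's inequality. ∎

**Remark 1 (The sample size is optimal).** Let $\mu$ be uniform on $m$ orthonormal vectors, so that $\lambda=1/m$, and let $\mathcal F$ consist of unit linear forms. Then $\|\mu-\mu^\circ\|_{\mathcal F}=m^{-1/2}$, while the Rademacher average of $M$ points is at most $M^{-1/2}$. So (2) fails for sample sizes $M>C_0^2/\lambda$.

**Remark 2 (The points cannot be taken independent).** In Corollary 1, the points $UX_i$ cannot be replaced by an independent sample from $\mu^\circ$. Let $\mu$ be uniform on an orthonormal basis, so that $N=d$. Let $\mathcal F_\eta$ consist of the indicators of $\eta$-neighborhoods of a countable dense family of orthonormal bases. As $\eta\to0$, we have $\|U_\sharp\mu-\mu^\circ\|_{\mathcal F_\eta}\to1$. On the other hand, $\mathbb E\|(\mu^\circ)_d-\mu^\circ\|_{\mathcal F_\eta}\to1/d$, because two independent uniform points are almost surely neither equal nor orthogonal.

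*Proof of Theorem 1.* For points $x=(x_1,\dots,x_m)$, let $\mathcal K(x)$ be the set of signed measures
$$\mathbb E\sum_{i=1}^m\varepsilon_i\delta_{Ox_i},$$
where $O\in\mathbb O_V$ is random and may depend on the signs. This set has four elementary properties.

- (a) It is closed under mixtures and under rotations in $\mathbb O_V$.
- (b) It is symmetric, since $\varepsilon$ and $-\varepsilon$ have the same law. In particular it contains $0$.
- (c) It contains $\mathcal K(x')$ for every subfamily $x'$ of $x$. To see this, take the remaining signs independent of $O$.
- (d) It contains $\frac12(\delta_{x_i}-\delta_{x_i}^V)$. To see this, take $O=I$ when $\varepsilon_i=1$ and $O$ Haar-distributed otherwise.

Lemma 1 (stated after this proof) selects a random set $J\subset\{1,\dots,N\}$. It omits the points in $V$ and keeps every other point with conditional probability $1/2$. Since $\delta_x=\delta_x^V$ for $x\in V$,
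$$\mathbb E\sum_{i\in J}(\delta_{X_i}-\delta_{X_i}^V)=\frac N2(\mu-\mu^V).\tag{3}$$

By the same lemma, the Gram matrix $R$ of $(\psi(X_i))_{i\in J}$ satisfies $\|R-I\|\le5$. Apply (K1) to $R-I$ with $\eta=1/20$. This splits $J$ into $r(1/20)$ blocks, each with Gram matrix within $1/4$ of the identity.

The vectors in a block are linearly independent, so a block has at most $D=\dim V^\perp$ elements. Split each block into at most $512$ pieces of size at most $\max(1,D/256)$. Lemma 2 applies to every piece. By (a)–(c),
$$\sum_{i\in J}(\delta_{X_i}-\delta^V_{X_i})\in C\,\mathcal K(X_1,\dots,X_N),\qquad C=14\cdot512\,r(1/20).$$

All choices here and in Lemma 2 can be made measurably: take the first admissible partition in a fixed order, and use matrix square roots and Gram–Schmidt. Averaging over the points and over $J$, and using (3), gives (2) with $C_0=2C$. ∎

**Lemma 1.** There is a random set $J$ such that $X_i\notin V$ for all $i\in J$,
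$$\sum_{i\in J}\psi(X_i)\psi(X_i)^\top\preceq6I,\qquad\text{and}\qquad\mathbb P(i\in J\mid X_i)=\tfrac12\ \text{ on }\{X_i\notin V\}.$$

**Lemma 2.** Let $x_1,\dots,x_m\notin V$, with $m\le\max(1,D/256)$. Suppose that the Gram matrix $R$ of the $\psi(x_i)$ satisfies $\|R-I\|\le1/4$. Then
$$\sum_{i=1}^m(\delta_{x_i}-\delta_{x_i}^V)\in14\,\mathcal K(x).$$

Lemma 2 is the heart of the argument. The two lemmas are proved in Appendices A.1 and A.2.

## 4 Arbitrary Defining Function

For transport distances, the obstruction in Remark 2 disappears.

**Theorem 2.** Let $h$ be any measurable map from $\mathbb R^d$ to a Polish metric space, and let $p\ge1$. Suppose that $Q=h_\sharp\mu^V$ has a finite $p$-th moment. Then, with $N=N(\mu)$,
$$\Big(\mathbb E\,W_p^p\big((h\circ U)_\sharp\mu,\;Q\big)\Big)^{1/p}\le Cp^2\,e_{N,p}(Q).$$
For $V=\{0\}$, the same bound holds when $U$ is replaced by a standard Gaussian $k\times d$ matrix, for any $k$. In that case $h$ is defined on $\mathbb R^k$, and $Q$ is the law of $h(|X|G)$ with $G\sim\mathcal N(0,I_k)$ independent of $X$.

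**Remark 3 (Sharpness for every map).** In the Gaussian case, let $\mu$ be uniform on $N$ orthonormal vectors. The slice is then exactly an empirical measure $Q_N$. So for each $h$, and each $N\le d$, the worst measure on the unit sphere with $\lambda\le1/N$ has error $e_{N,p}(Q)$, up to a factor depending only on $p$.

**Corollary 3.** Let $g$ be any isotropic defining function. For $\rho\in\{\mu,\nu\}$, assume that $\mathbb E_\theta$ of the $p$-th moment of $g^\theta_\sharp\rho$ is finite, and put
$$\mathcal E(\rho)=\big(\mathbb E_\theta\,e_{N(\rho),p}(g^\theta_\sharp\rho^V)^p\big)^{1/p}.$$
Then
$$\big|GSW_p(\mu,\nu)-GSW_p(\mu^V,\nu^V)\big|\le Cp^2\big(\mathcal E(\mu)+\mathcal E(\nu)\big).$$

*Proof.* By isotropy,
$$GSW_p^p(\mu,\mu^V)=\mathbb E_\theta\mathbb E_UW_p^p\big((g^\theta\circ U)_\sharp\mu,\;g^\theta_\sharp\mu^V\big).$$
Apply Theorem 2 for each $\theta$, do the same for $\nu$, and use the triangle inequality. ∎

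*Proof of Theorem 2.* Write $\tau=(h\circ U)_\sharp\mu$, so that $\mathbb E\tau=Q$.

**A Chernoff bound.** We claim that, for every bounded measurable $f$,
$$\log\mathbb E\,e^{(N/2)\tau f}\le\frac N2\log Qe^f.\tag{4}$$
First let $\mu$ be uniform on $x_1,\dots,x_m$. Apply (K2) in $V^\perp$ with $c_i=1/(m\lambda)$ and $F_i(U\psi(x_i))=e^{f(h(Ux_i))}$. Points of $V$ give constant factors. By concavity of the logarithm, this yields (4) with $1/\lambda$ in place of $N$.

For general $\mu$, apply this to its empirical measures and pass to the limit by the law of large numbers and bounded convergence. Jensen's inequality then lowers $1/\lambda$ to $N$. The Gaussian case is identical. The rest of the proof uses only (4) and $\mathbb E\tau=Q$.

**Reduction to $N$ atoms.** Let $w=e_{N,p}(Q)$. Choose $y_1,\dots,y_N$ with $W_p(Q,\frac1N\sum_c\delta_{y_c})\le w$. Give $\{1,\dots,N\}$ the pseudometric inherited from these points, and let $u$ be its uniform measure. Let $\kappa$ be an optimal transport kernel, so that $Q\kappa=u$.

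Since $\mathbb E\tau=Q$, we have $\mathbb EW_p^p(\tau,\tau\kappa)\le w^p$. Hence
$$\|W_p(\tau,Q)\|_p\le2w+\|W_p(\tau\kappa,u)\|_p .$$
Passing an independent sample through $\kappa$ shows in the same way that $e_{N,p}(u)\le3w$. Since $e^{\kappa f}\le\kappa e^f$, the measure $\tau\kappa$ satisfies (4) with $u$ in place of $Q$.

We may therefore assume that $Q=u$. Now write $w=e_{N,p}(u)$. We may assume $w>0$, since otherwise all distances vanish.

**Reduction to a norm.** On the hyperplane $H=\{t\in\mathbb R^N:\sum_ct_c=0\}$, let $\|\cdot\|_K$ be the norm with unit ball
$$K=\{\alpha-\beta:\ \alpha,\beta\text{ probability vectors},\ W_p(\alpha,u)\le w,\ W_p(\beta,u)\le w\}.$$
For a probability vector $\alpha$, convexity gives $(\alpha-u)/s\in K$ with $s=\max(1,W_p^p(\alpha,u)/w^p)$. Consequently
$$\mathbb E\|u_N-u\|_K\le2.\tag{5}$$

Conversely, let $b=\|\tau-u\|_K$. Then $\tau+b\beta=u+b\alpha$ for some $\alpha,\beta$ as in the definition of $K$. Put $\eta=1/(1+b)$ and $\tau_\eta=\eta\tau+(1-\eta)u$. Both $\tau_\eta$ and $u$ lie within distance $w$ of the measure
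$$\eta\tau+(1-\eta)\beta=\eta u+(1-\eta)\alpha .$$
So $W_p(\tau_\eta,u)\le2w$. Moreover,
$$W_p(\tau,\tau_\eta)\le(1-\eta)^{1/p}W_p(\tau,u)\le(1-\eta/p)W_p(\tau,u).$$
The triangle inequality now gives
$$W_p(\tau,u)\le2p\,\big(1+\|\tau-u\|_K\big)\,w.\tag{6}$$

**Chaining.** Let $\xi=N(\tau-u)$. Let $\zeta=\pi-\pi'$, where $\pi,\pi'\in\mathbb R^N$ have independent Poisson coordinates of mean one. Since $\|\zeta_1\|_q\asymp q/\log(e+q)$, (K3) applies to $\zeta$. Set
$$\Lambda(t)=\log\mathbb Ee^{\langle t,\zeta\rangle}=2\sum_c(\cosh t_c-1).$$
By (4) and the inequality $\log y\le y-1$,
$$\log\mathbb Ee^{\langle t,\xi\rangle/2}\le\tfrac12\sum_c(e^{t_c}-1-t_c)\le\tfrac12\Lambda(t).$$
Lemma 3 (stated after this proof) and Markov's inequality give, for even $q\ge2$ and $s>0$,
$$\mathbb P\big(|\langle t,\xi\rangle|>8es\,\|\langle t,\zeta\rangle\|_q\big)\le2e^{-(s-1/6)q}.\tag{7}$$

Let $K^*\subset H$ be the polar of $K$. The vector $\pi$ counts a sample from $u$ whose size $M$ is Poisson with mean $N$, and $ut=0$ for $t\in H$. Split this sample into $\lceil M/N\rceil$ groups of size at most $N$. Since $\mathbb E\lceil M/N\rceil\le2$, Jensen's inequality and (5) give
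$$\mathbb E\sup_{t\in K^*}\langle t,\zeta\rangle\le4N\,\mathbb E\|u_N-u\|_K\le8N.$$

Take a finite set $T\subset K^*$ containing $0$, with the partitions from (K3). Choose a representative in each cell, using $0$ at level zero. With $q=2^{j+1}$, there are at most $2^q$ links between representatives at levels $j$ and $j+1$. Apply (7) to every link. For $s\ge4$, the failure probabilities sum to at most $e^{-s}$. Outside the failure event, summing along each chain gives $\sup_{t\in T}\langle t,\xi\rangle\le CsN$.

Letting $T$ increase to a dense subset of $K^*$, we obtain
$$\mathbb P(\|\tau-u\|_K>Cs)\le e^{-s}\qquad(s\ge4).$$
So $\|\tau-u\|_K$ has $L^p$ norm at most $Cp$, and (6) completes the proof. ∎

**Lemma 3.** Let $q\ge2$ be even, let $t\ne0$, and put $a=\|\langle t,\zeta\rangle\|_q$. Then $\Lambda\big(qt/(4ea)\big)\le q/3$.

Lemma 3 is proved in Appendix A.3.

## 5 Circular Defining Function

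Let $g(x,\theta)=|x-t\theta|$, where $t>0$ and $\theta$ has any rotation-invariant law with a finite second moment. Take $V=\{0\}$. Let $\omega$ be uniform on the unit sphere, independent of $X\sim\mu$, and let $Q_s^\mu$ be the law of
$$\big(|X|^2+s^2-2s|X|\omega_1\big)^{1/2}.$$
Then $g^\theta_\sharp\mu^\circ=Q^\mu_{t|\theta|}$, whatever the direction of $\theta$. Define
$$\widehat{GSW}_2^{\,2}(\mu,\nu)=\mathbb E\,W_2^2\big(Q^\mu_{t|\theta|},Q^\nu_{t|\theta|}\big).$$
This formula reads the data only through their norms. It is a one-dimensional integral over $|\theta|$. When $\theta$ is uniform on a sphere, it is a single Wasserstein distance on the line.

**Theorem 3.** Put $\sigma_\mu=\inf_{r>0}\big(\big\||X|-r\big\|_6+r/\sqrt d\big)$, and define $\sigma_\nu$ likewise. Uniformly in $t$,
$$\big|GSW_2(\mu,\nu)-\widehat{GSW}_2(\mu,\nu)\big|\le C\big(\sigma_\mu N(\mu)^{-1/4}+\sigma_\nu N(\nu)^{-1/4}\big).$$
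If $\mu$ is supported on the centered sphere of radius $r$ and $N=N(\mu)\ge3$, its term improves to $C\,r\,d^{-1/2}\sqrt{\log\log N/N}$.

*Proof.* By Corollary 3, it suffices to bound $e_{N,2}(Q_s^\mu)$ uniformly in $s$. For every $r>0$,
$$\Big|\big(|X|^2+s^2-2s|X|\omega_1\big)^{1/2}-(r^2+s^2)^{1/2}\Big|\le\big||X|-r\big|+2r|\omega_1|.$$
Since $\mathbb E\omega_1^6\le15/d^3$, the first claim follows from (1).

For the second claim, $d\ge N\ge3$. The slice is an $r$-Lipschitz function of the angle $\arcsin\omega_1$, whose density is proportional to $\cos^{d-2}$. This density is strongly log-concave with parameter $d-2$. The angle is therefore a $(d-2)^{-1/2}$-Lipschitz image of a standard Gaussian variable [6]. Now use the Gaussian rate from Section 2.1. ∎

## 6 Neural Network Type Function

Corollary 3 already covers every depth, width and activation. For homogeneous activations it gives a closed formula. Let
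$$g(x,\theta)=\big\langle\theta_0,\ \phi\big(\Theta^{(1)}\phi(\cdots\phi(\Theta^{(n)}x))\big)\big\rangle .$$
The vector $\theta_0$ and the $d\times d$ matrices have independent $\mathcal N(0,1/d)$ entries, and together they form $\theta$. The activation $\phi$ is either the identity or $\sqrt2\max(0,\cdot)$. Take $V=\{0\}$ and write $\mathfrak m_2(\mu)=\mathbb E|X|^2$.

**Theorem 4.** We have
$$\Big|GSW_2(\mu,\nu)-d^{-1/2}\big|\sqrt{\mathfrak m_2(\mu)}-\sqrt{\mathfrak m_2(\nu)}\big|\Big|\le r_\mu+r_\nu,$$
where
$$r_\mu=d^{-1/2}\Big(\sqrt{2\operatorname{Var}|X|}+Ce^{13n/d}\,\big\||X|\big\|_6\,N(\mu)^{-1/4}\Big).$$

**Remark 4.** For independent centered coordinates with unit variance and bounded sixth moments, $r_\mu=O(e^{13n/d}d^{-1/4})$. So the rate is $d^{-1/4}$ up to depth $n\asymp d$, and it holds for ReLU networks. The bound stated in [16], for linear networks under fourth moments, is $O(3^{n/4}d^{-1/4}+d^{-1/8})$.

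*Proof of Theorem 4.* Each layer multiplies the squared norm of a fixed input by an independent copy of $S=d^{-1}\sum_j\phi(G_j)^2$, with $G_j$ standard Gaussian. Here $\mathbb ES=1$ and $\mathbb ES^3\le1+18/d+60/d^2\le e^{78/d}$. Therefore
$$\mathbb Eg(x,\theta)^2=|x|^2/d,\qquad\mathbb Eg(x,\theta)^6\le15\,e^{78n/d}|x|^6/d^3 .$$
By (1) and Jensen's inequality,
$$\mathcal E(\mu)\le Ce^{13n/d}d^{-1/2}\big\||X|\big\|_6N(\mu)^{-1/4}.$$

It remains to estimate $GSW_2(\mu^\circ,\nu^\circ)$. By homogeneity, the two slices are the laws of $|X|g^\theta(\omega)$ and $|Y|g^\theta(\omega)$, where $Y\sim\nu$. Comparing their second moments gives a lower bound. Coupling them with the same $\omega$ gives an upper bound. Together,
$$\big|\sqrt{\mathfrak m_2(\mu)}-\sqrt{\mathfrak m_2(\nu)}\big|\le\sqrt d\;GSW_2(\mu^\circ,\nu^\circ)\le W_2\big(\operatorname{law}|X|,\operatorname{law}|Y|\big).$$
Finally, $\mathbb E\big(|X|-\sqrt{\mathfrak m_2(\mu)}\big)^2\le2\operatorname{Var}|X|$, and likewise for $Y$. The triangle inequality and Corollary 3 finish the proof. ∎

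## 7 Conclusion

The conditional central limit theorem behind fast sliced distances does not depend on linearity. For any test class and any slicing map, replacing a randomly rotated measure by its radialization costs no more than sampling about $1/\lambda$ points. This makes every isotropic GSW distance cheap to approximate on data with well-spread directions. It also shows that nonlinear slicing cannot reveal more than the norms of such data, beyond that sampling error.

The bounds are informative only when $\lambda$ is small, possibly after a subspace $V$ is kept exactly. They do not recover the faster rates known for linear projections of log-concave measures [13]. The constant $C_0$ from our proof is very large, and its best value remains open.

## Appendix A Missing Proofs

### A.1 Proof of Lemma 1

We use the barrier method of Batson, Spielman and Srivastava [2] in an online form (compare [8]). Write $\psi_j=\psi(X_j)$ and $b_j=4+2\lambda j$, so that $b_j\le6$ for $j\le N$.

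We examine the indices in order. Let $B_j$ be the sum of $\psi_i\psi_i^\top$ over accepted indices $i\le j$, and set
$$H_j=(b_jI-B_{j-1})^{-1},\qquad L_j=(b_jI-B_j)^{-1}.$$
Accept $j$ if $\langle\psi_j,H_j\psi_j\rangle\le1/2$. By induction, $B_j\prec b_jI$ for every $j$.

The Sherman–Morrison formula gives $L_j\preceq H_j+2H_j\psi_j\psi_j^\top H_j$. Also $L_{j-1}-H_j=2\lambda L_{j-1}H_j\succeq2\lambda H_j^2$, because these matrices commute. Hence
$$\mathbb E[L_j\mid X_1,\dots,X_{j-1}]\preceq H_j+2\lambda H_j^2\preceq L_{j-1}.$$
It follows that $\mathbb EH_j\preceq\mathbb EL_{j-1}\preceq L_0=I/4$.

The matrix $H_j$ is independent of $X_j$. By Markov's inequality, $j$ is therefore accepted with conditional probability $a_j(X_j)\ge1/2$ given $X_j$. To form $J$, discard the points in $V$ and keep every other accepted index independently with probability $1/(2a_j(X_j))$. ∎

### A.2 Proof of Lemma 2

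The case $m=1$ is property (d), so assume $D\ge256m$. Write $\mathcal K=\mathcal K(x)$ and $\psi_i=\psi(x_i)$. For $S\subset\{1,\dots,m\}$ with complement $T$, put
$$E=\operatorname{span}\{\psi_i:i\in S\},\qquad W=V\oplus E,\qquad\Delta_S=\sum_{i\in T}(\delta_{x_i}^W-\delta_{x_i}^V).$$
The measure $\delta_y^W$ depends only on $|y|$ and on the projection of $y$ onto $W$. It equals $\delta_y$ when $y\in W$.

**Rotating around the positive points.** Let $S=\{i:\varepsilon_i=1\}$. Given $S$, let $O$ be Haar-distributed on $\mathbb O_W$. This rotation fixes $x_i$ for $i\in S$, so $\mathcal K$ contains
$$\mathbb E_S\Big[\sum_{i\in S}\delta_{x_i}-\sum_{i\in T}\delta_{x_i}^W\Big]=\frac12\sum_{i=1}^m(\delta_{x_i}-\delta_{x_i}^V)-\mathbb E_S\Delta_S .$$
It therefore suffices to prove that $\Delta_S\in6\mathcal K$ for each fixed $S$.

**Prescribing the projections onto $E$.** Fix $S$, and let $\Pi$ be the orthogonal projection onto $E$. We construct a rotation that preserves the projection of each positive point of $T$, and gives each negative point the projection of a uniformly rotated copy.

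Take fresh signs $(\varepsilon_i)_{i\in T}$ and independent uniform unit vectors $(\omega_i)_{i\in T}$ in $V^\perp$. Let $y_i$ have the same norm and the same $V$-component as $x_i$, with $\psi(y_i)=\omega_i$. Then $\mathbb E\delta_{y_i}=\delta_{x_i}^V$.

Let $\mathcal G$ be the event that the matrix with columns $\Pi\omega_i$ has norm at most $1/2$. To estimate its probability, write $\omega_i=G_i/|G_i|$ with $G_i$ standard Gaussian in $V^\perp$. We use two standard Gaussian bounds.

- The matrix with columns $\Pi G_i$ has norm at most $2\sqrt m+\sqrt D/8\le\sqrt D/4$, except with probability $e^{-D/128}$.
- Each $|G_i|$ is at least $\sqrt D/2$, except with probability $e^{-D/8}$.

Thus
$$\gamma:=\mathbb P(\mathcal G^c)\le e^{-2m}+me^{-32m}\le\frac1{2m}.$$

Let $B$ be the matrix with columns $b_i$, $i\in T$, where $b_i=\Pi\psi_i$ if $\varepsilon_i=1$ and $b_i=\Pi\omega_i$ otherwise. The matrix with columns $\Pi\psi_i$, $i\in T$, has norm
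$$\|R_{S,S}^{-1/2}R_{S,T}\|\le\frac{1/4}{\sqrt{3/4}}=\frac1{2\sqrt3}.$$
So on $\mathcal G$ we have $\|B\|\le\frac1{2\sqrt3}+\frac12<\sqrt{3/4}$, and hence $R_{T,T}-B^\top B\succeq0$.

Since $\dim W^\perp=D-|S|\ge|T|$, this difference is the Gram matrix of some vectors $c_i\in W^\perp$. The vectors $b_i+c_i$ then have Gram matrix $R_{T,T}$. Consequently there is $O_0\in\mathbb O_V$ with $O_0\psi_i=b_i+c_i$ for all $i\in T$.

On $\mathcal G$, let $O=O_1O_0$, with $O_1$ independent and Haar-distributed on $\mathbb O_W$. On $\mathcal G^c$, let $O=I$. The event $\mathcal G$ is independent of the signs, so $\mathcal G^c$ contributes zero to $\mathbb E\sum_{i\in T}\varepsilon_i\delta_{Ox_i}$. On $\mathcal G$, averaging $\delta_{Ox_i}$ over $O_1$ gives $\delta_{x_i}^W$ when $\varepsilon_i=1$ and $\delta_{y_i}^W$ otherwise. By (c), $\mathcal K$ therefore contains
$$\frac12\sum_{i\in T}\mathbb E\big[\mathbf 1_{\mathcal G}(\delta^W_{x_i}-\delta^W_{y_i})\big]=\frac{1-\gamma}2\,\Delta_S+\frac12\sum_{i\in T}\mathbb E\big[\mathbf 1_{\mathcal G^c}(\delta^W_{y_i}-\delta^V_{x_i})\big].$$
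The equality uses $\mathbb E\delta_{y_i}^W=\delta^V_{x_i}$.

Each $y_i$ is the image of $x_i$ under an element of $\mathbb O_V$. By (a) and (d), $\delta^W_{y_i}-\delta^V_{x_i}\in2\mathcal K$. So the last term above lies in $m\gamma\mathcal K\subset\frac12\mathcal K$. By symmetry and convexity,
$$\Delta_S\in\frac{3}{1-\gamma}\,\mathcal K\subset6\mathcal K.\qquad∎$$

### A.3 Proof of Lemma 3

Expand $\Lambda(zt)=\sum_j\kappa_jz^j$ over even $j\ge2$, where $\kappa_j=2\sum_ct_c^j/j!\ge0$. We show that $\kappa_j\le q(2ea/q)^j$ for every such $j$.

For $j\le q$, put $l=\lfloor q/j\rfloor$, so that $q/2\le jl\le q$. Comparing coefficients of $z^{jl}$ in $\mathbb Ee^{z\langle t,\zeta\rangle}=e^{\Lambda(zt)}$ gives
$$a^{jl}\ge\mathbb E\langle t,\zeta\rangle^{jl}\ge(jl)!\,\frac{\kappa_j^l}{l!}.$$
Hence $\kappa_j\le l\,(ea/(jl))^j\le q(2ea/q)^j$.

Taking $j=q$ in the last display shows that $\sum_ct_c^q\le a^q$. So for $j>q$,
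$$\kappa_j\le2a^j/j!\le2(ea/j)^j\le q(2ea/q)^j.$$

At $z=q/(4ea)$, the series is therefore at most $q\sum_{j\text{ even},\,j\ge2}2^{-j}=q/3$. ∎
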